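# Over Finite Models with Kreps–Wilson Beliefs and an Informed Agent, Three-Agent Deontic Stit Logic Is Not Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez Abarca and Broersen give a decidable proof system for a stit logic of knowledge, conditional belief, and three kinds of ought. Their models allow a choice to be correlated with facts that the chooser cannot know, and so expected utility may recommend a dominated action. Game theory excludes this by Kreps–Wilson consistency. We ask whether axiomatizability survives that repair. Call a finite model *consistent* if agents know their own choices and share a conditional probability that is a limit of independent behavioral strategies. We prove that, with at least three agents, validity over the consistent models in which one designated agent always knows the current moment is $\Pi^0_1$-complete. Hence no effective proof system is sound and complete for them. The lower bound uses no new operator and already holds for two-stage games with perfect recall. If no agent is required to know the moment, the logic of consistent models is decidable, provided that each kind of ought has its own value function, as in the original completeness theorem.

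## 1 Introduction

To decide whether an agent can be excused, one often has to ask what she ought to have done given her beliefs. Ramírez Abarca and Broersen [17] formalize this by adding conditional beliefs and a *doxastic ought* to an epistemic version of Horty's deontic stit theory [11]. They take the doxastic ought to describe best responses in the sense of game theory. They also give a sound, complete, and decidable proof system for relational models with one value function for each kind of ought.

Consider, however, a variant of their example of an anesthesiologist who does not know whether her patient has eaten [17, Section 5]. In this variant, giving the anesthetic is better if he has fasted and makes no difference otherwise. Still, she doxastically ought to withhold it. The reason is that she regards giving it as evidence that he has eaten, although she has no means of making her choice depend on his meal.

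The usual remedy is to derive beliefs from *behavioral strategies*: agents choose independently, with the same probabilities at moments they cannot distinguish. Beliefs after unexpected events are obtained by taking limits. This is the consistency condition of Kreps and Wilson [13]. One would like the results of [17] to extend to such beliefs. We show that this depends on an ordinary assumption about information.

- With three value functions, the full language is decidable over finite consistent models (Theorem 2).
- Suppose that there are at least three agents and that one of them is required to be *informed*: she knows the current moment, though not the choices that the others are making there. Then the logic of finite consistent models is not recursively axiomatizable (Theorem 1).

Neither assumption causes undecidability alone. For formulas without oughts, an informed agent is harmless in the absence of consistency. Consistent models in which *every* agent is informed are harmless too (Proposition 2).

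Several earlier results are close to ours. Individual stit logic is decidable [2], and conditional belief has complete proof systems [3, 4]. Stit logic becomes undecidable with group operators [10], which we do not use. That consistency gives rise to an additive measure of plausibility is known from Kreps and Wilson [13], Streufert [19], and Bonanno [5]; see also Kohlberg and Reny [12] and Spohn's ranking functions [18]. Addition together with unary predicates is known to be highly undecidable [9], and our source problem is Conway's [7]. Chodil and Kučera [6] prove undecidability of finite satisfiability for probabilistic CTL by forcing numbers to pass exactly from state to state. Our proof has the same outline. The difficulty is that the language of [17] has no numerical thresholds, temporal operators, or common knowledge. Lemma 4 passes numbers between moments without them.

Section 2 recalls the logic and Section 3 defines consistent models. Section 4 proves the lower bound, and Section 5 proves the decidability results.

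## 2 Epistemic Deontic Stit with Beliefs

**Definition 1 (Language).** For a finite set $Ags$ of agents, formulas are given by

$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid B_\alpha^{\varphi}\varphi\mid\odot[\alpha]\varphi\mid\odot_{\mathcal S}[\alpha]\varphi\mid\odot_{\mathcal B}[\alpha]\varphi .$$

We write $B_\alpha$ for $B_\alpha^\top$. A formula is *ought-free* if the last three operators do not occur in it.

**Definition 2 (Models).** A *model* has a finite set of moments, strictly partially ordered without backward branching. Histories are maximal chains, and $W$ is the set of *indices* $\langle m,h\rangle$ with $m\in h$. We identify a moment with its set of indices. The model has a valuation on $W$ and the following components.

- Each moment is partitioned into *actions* of each agent. Histories sharing a later moment belong to the same action (NC). Any choice of one action per agent at a moment has nonempty intersection (IA).
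- $W$ is partitioned into *information sets* of each agent $\alpha$. Every action of $\alpha$ lies within one of them (OAC). If one of them meets the moments $m$ and $m'$, then every one that meets $m$ meets $m'$ (Unif-H).
- Each agent has a conditional probability $\mu_\alpha$. For $Y\ne\emptyset$, the function $\mu_\alpha(\cdot\mid Y)$ is a probability concentrated on $Y$, while $\mu_\alpha(\cdot\mid\emptyset)=1$. Moreover, $\mu_\alpha(X\cap Y\mid Z)=\mu_\alpha(X\mid Y\cap Z)\,\mu_\alpha(Y\mid Z)$.
- There are three real-valued functions on histories, one for each kind of ought. The model is *single-valued* if they coincide.

We allow only the empty condition to give the constant function, in line with axiom (WCon) of [17]. All models in this paper are finite.

A *decision set* of $\alpha$ is the union of the moments met by one of her information sets. By (Unif-H), each of her information sets in a decision set meets each of its moments. An *$\alpha$-state* is the intersection of a moment with one action there of each agent other than $\alpha$.

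An action $L$ of $\alpha$ is weakly dominated by an action $L'$ at the same moment if, for every $\alpha$-state $S$ there, no value in $L\cap S$ exceeds a value in $L'\cap S$. An action is *optimal* if it is not strictly dominated. *S-optimal* information sets are defined likewise, by comparing the information sets in a decision set over all $\alpha$-states in it. An information set $I$ is *B-optimal* if, within its decision set, it maximizes

$$EU(I)=\sum_{w\in I}\mu_\alpha(\{w\}\mid I)\,\mathbf{Value}(w).$$

Each of these three notions uses its own value function.

**Definition 3 (Truth).** Let $w$ lie in moment $m$, and in $\alpha$'s action $L$, information set $I$, and decision set $D$. At $w$:

- $\Box\varphi$, $[\alpha]\varphi$, and $K_\alpha\varphi$ hold iff $\varphi$ holds throughout $m$, $L$, and $I$, respectively;
- $B_\alpha^\psi\varphi$ holds iff $\mu_\alpha(\|\varphi\|\mid\|\psi\|\cap I)=1$;
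- $\odot[\alpha]\varphi$ holds iff $\varphi$ holds throughout $\alpha$'s optimal actions at $m$;
- $\odot_{\mathcal S}[\alpha]\varphi$ (resp. $\odot_{\mathcal B}[\alpha]\varphi$) holds iff $\varphi$ holds throughout $\alpha$'s S-optimal (resp. B-optimal) information sets in $D$.

## 3 Introducing Consistency

**Definition 4 (Consistent models).** A model is *consistent* if the following conditions hold.

**(C1)** Agents know their own choices: the intersection of an information set of $\alpha$ with a moment is empty or a single action of $\alpha$.

**(C2)** All agents have the same conditional probability $\mu$. There are strictly positive weight functions $\rho_1,\rho_2,\dots$ on $W$ such that $\mu(X\mid Y)=\lim_n\rho_n(X\mid Y)$ for $Y\neq\emptyset$, and for each $n$:

- for every information set $I$, the number $\rho_n(I\mid m)$ is the same for all moments $m$ that $I$ meets;
- $\rho_n(\bigcap_\alpha L_\alpha\mid m)=\prod_\alpha\rho_n(L_\alpha\mid m)$ for every action profile $(L_\alpha)_{\alpha\in Ags}$ at $m$.

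This definition does not tie the weight of a moment to earlier choices. Our lower bound also covers the narrower class that does. A *game model* is a single-valued consistent model with one root and perfect recall such that:

- each action profile at a nonterminal moment determines one next moment;
- $\rho_n(\langle m,h\rangle)$ is the probability of $h$ under a completely mixed behavioral strategy profile.

It is *two-stage* if every history has two nonterminal moments.

Consistency lets us measure how unexpected an event is on an additive scale.

**Lemma 1 (Ranks).** *For every consistent model there are a totally ordered abelian group $G$, a rank $\kappa(X)\in G$ for each nonempty $X\subseteq W$, and a cost $s(I)\in G$ for each information set $I$, with the following properties. Here $\kappa(\emptyset)=\infty$, and the cost of an action is that of its information set.*

1. *$\kappa(X\cup Y)=\min(\kappa(X),\kappa(Y))$.*
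2. *For $Y\ne\emptyset$, we have $\mu(X\mid Y)>0$ iff $\kappa(X\cap Y)=\kappa(Y)$.*
3. *For actions $L_1,\dots,L_j$ of distinct agents at $m$, we have $\kappa(L_1\cap\dots\cap L_j)=\kappa(m)+s(L_1)+\dots+s(L_j)$.*

*Proof.* Fix a nonprincipal ultrafilter on $\mathbb N$. For positive real sequences, put $a\preceq b$ if $b_n/a_n$ is bounded on a set in the ultrafilter. This is a total preorder compatible with multiplication. Its equivalence classes form an ordered abelian group $G$, which we write additively. The class of the sequence $a+b$ is the minimum of the classes of $a$ and $b$. Let $\kappa(X)$ be the class of $(\rho_n(X))_n$ and $s(I)$ the class of $(\rho_n(I\mid m))_n$. The three properties follow from (C2). ∎

Thus $B_\alpha^\psi\varphi$ says that $\varphi$ holds at the $\psi$-indices of least rank in $\alpha$'s information set. Also, for an information set $I$ of $\alpha$ and an $\alpha$-state $S$ in its decision set,

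$$\kappa(I\cap S)=\kappa(S)+s(I).\tag{1}$$

### 3.1 Example

In the example from the introduction, the patient has fasted with probability $1/2$. If he has, giving the anesthetic has value 2 and withholding it has value 1. Otherwise both have value 0. The doctor gives it with probability $0.1$ if he has fasted and $0.9$ if he has not. The expected utilities of giving and withholding are $0.2$ and $0.9$. So she subjectively ought to give it and doxastically ought to withhold it.

These probabilities violate the first requirement of (C2). No consistent model with one value function has such a conflict.

**Proposition 1.** *In a consistent model, if $I$ is an information set of $\alpha$ in the decision set $D$, then*

$$EU(I)=\sum_{S}\mu(S\mid D)\;\mathbb E_\mu[\mathbf{Value}\mid I\cap S],\tag{2}$$

*where $S$ ranges over the $\alpha$-states in $D$. Consequently, $\odot_{\mathcal S}[\alpha]\varphi\to\neg\odot_{\mathcal B}[\alpha]\neg\varphi$ is valid on single-valued consistent models.*

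*Proof.* By (C2), the ratio $\rho_n(I\cap S)/\rho_n(S)$ does not depend on $S$. Hence $\mu(S\mid I)=\mu(S\mid D)$, and (2) follows from the multiplication rule. The weights in (2) do not depend on $I$. With one value function, passing to a dominating information set therefore cannot lower $EU$. Strict dominance is a strict order on a finite set, so some B-optimal information set in $D$ is also S-optimal. ∎

## 4 Introducing an Informed Agent

An agent $\omega$ is *informed* if each of her information sets lies within one moment. This condition validates $\Box\varphi\to K_\omega\varphi$. In the example, a nurse who has watched the patient since his arrival would be informed.

**Theorem 1.** *Suppose that there are at least three agents, and fix one of them, $\omega$. Let $\mathcal C$ be a class of consistent models in which $\omega$ is informed, and suppose that $\mathcal C$ contains all two-stage game models in which $\omega$ is informed. Then validity of ought-free formulas over $\mathcal C$ is $\Pi^0_1$-hard. In particular, the logic of $\mathcal C$ is not recursively axiomatizable.*

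*If $\mathcal C$ consists of all consistent models with $\omega$ informed, or of all single-valued ones, validity in the full language is $\Pi^0_1$-complete.*

Let $\alpha$ and $\beta$ be two other agents. Numbers will be stored as costs of their actions. The informed agent can compare a joint action of $\alpha$ and $\beta$ with an action of $\alpha$ alone, and this expresses addition at one moment. The beliefs of $\alpha$ will carry a number to another moment.

### 4.1 The formula

A *Collatz map* is a function $g:\mathbb N\to\mathbb N$ given by $d\ge1$ and natural numbers $a_r,b_r$, for $0\le r<d$, through

$$g(dj+r)=a_rj+b_r.$$

The next lemma is Conway's encoding [7] with a step counter.

**Lemma 2.** *Given $g$ and $n_0$, it is $\Sigma^0_1$-hard to determine whether the orbit $\{g^t(n_0):t\ge0\}$ is finite.*

*Proof.* We reduce from halting of two-counter machines [14]. Assign distinct primes $\pi_i>5$ to the instructions. If the machine is at instruction $i$ with counters $c_1,c_2$ after $t$ steps, its code is $\pi_i2^{c_1}3^{c_2}5^t$. Let $n_0$ be the initial code, and put $d=6\prod_i\pi_i$.

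The residue $r$ of a code modulo $d$ determines the instruction and which counters are zero. So a step multiplies the code by a rational $\lambda_r$ depending only on $r$. The denominator of $\lambda_r$ divides both $d$ and the code, and hence $r$. Put $\lambda_r=1$ for residues of halting codes and for residues of no code. Let $a_r=\lambda_rd$ and $b_r=\lambda_rr$. If the machine halts, the orbit reaches a fixed point. Otherwise the exponent of 5 is unbounded. ∎

Fix $g$ and $n_0$. Take eight symbols $u,k,x,\bar x,y,\bar y,z,\bar z$. A *term* is a linear form in these symbols whose coefficients are natural numbers not exceeding the largest of $d$, $n_0$, the $a_r$, and the $b_r$. There are finitely many terms. Take atoms $\mathit{num}$ and $\mathit{orb}$, and atoms $p_\tau,q_\tau$ for each term $\tau$. We abbreviate:

$$
\begin{aligned}
X_\tau&:=[\alpha]p_\tau, & Y_\tau&:=[\beta]q_\tau,\\
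\varphi\trianglerighteq_\gamma\psi&:=\neg B_\gamma^{\varphi\vee\psi}\neg\varphi, & \varphi\approx\psi&:=(\varphi\trianglerighteq_\omega\psi)\wedge(\psi\trianglerighteq_\omega\varphi),\\
\tau\doteq\tau'&:=X_\tau\approx X_{\tau'}, & O&:=\Box\,\mathit{orb},\\
N&:=\Box\,\mathit{num}, & N^+&:=N\wedge\neg(x\doteq0).
\end{aligned}
$$

By Lemma 1, $\varphi\trianglerighteq_\gamma\psi$ holds in an information set $I$ of $\gamma$ iff $I\cap\|\varphi\|\ne\emptyset$ and $\kappa(I\cap\|\varphi\|)\le\kappa(I\cap\|\psi\|)$. For $v\in\{y,z\}$, put

$$\mathrm{Call}(\varphi,v,\psi):=(\varphi\wedge X_v\wedge Y_{\bar v})\to\big((\psi\wedge X_x\wedge Y_{\bar x})\trianglerighteq_\alpha(\varphi\wedge X_v\wedge Y_{\bar v})\big).$$

Let $\Theta$ be the conjunction of the following formulas.

**(F1)** $X_0\approx\top$, and $(X_\tau\wedge Y_{\tau'})\approx X_{\tau+\tau'}$ whenever $\tau$, $\tau'$, and $\tau+\tau'$ are terms.

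**(F2)** $X_u\to K_\alpha p_u$, $\;X_k\to K_\alpha p_k$, $\;\neg(u\doteq0)$, and $v+\bar v\doteq k$ for $v\in\{x,y,z\}$.

**(F3)** $N^+\to(x\doteq y+u)$, and $\mathrm{Call}(N^+,y,N)$.

**(F4)** $O\to\bigvee_{r<d}\big((x\doteq dy+ru)\wedge(z\doteq a_ry+b_ru)\big)$, $\;\mathrm{Call}(O,y,N)$, and $\mathrm{Call}(O,z,O)$.

Finally, let

$$\Phi:=\neg B_\alpha\neg\big(O\wedge(x\doteq n_0u)\big)\;\wedge\;\Box K_\alpha\Theta .$$

Informally, $u$ is the unit and $k$ is a common upper bound. An $N$-moment certifies that $x$ is a whole number of units. An $O$-moment computes $z=g(x)$.

### 4.2 A model makes the orbit finite

Suppose that $\Phi$ holds at an index $w_0$ of a consistent model in which $\omega$ is informed. Let $D$ be $\alpha$'s decision set at $w_0$. Then $\Theta$ holds throughout $D$.

For a moment $m\subseteq D$, let $m(\tau)$ be the least cost of an action of $\alpha$ at $m$ on which $X_\tau$ holds. Such an action exists by (F1).

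**Lemma 3 (Arithmetic at a moment).** *Let $m\subseteq D$ be a moment.*

1. *The least cost of an action of $\beta$ at $m$ on which $Y_\tau$ holds is also $m(\tau)$.*
2. *$m(0)=0$, and $m(\tau+\tau')=m(\tau)+m(\tau')$ whenever all three are terms.*
3. *At every index of $m$, the formula $\tau\doteq\tau'$ holds iff $m(\tau)=m(\tau')$.*
4. *The elements $\mathbf u=m(u)$ and $\mathbf k=m(k)$ do not depend on $m$, and $\mathbf u>0$.*

*Proof.* Let $b(\tau)$ be the least cost in item 1, which exists by (F1). Since $\omega$ is informed, (C1) makes each of her information sets at $m$ a single action $L$. By Lemma 1,

$$\kappa(L\cap\|X_\tau\|)=\kappa(L)+m(\tau),\qquad \kappa(L\cap\|X_\tau\wedge Y_{\tau'}\|)=\kappa(L)+m(\tau)+b(\tau').$$

The first equation gives item 3 and $m(\tau)\ge0$. Now (F1) says that $m(0)=0$ and $m(\tau)+b(\tau')=m(\tau+\tau')$. Taking $\tau=0$ gives item 1, and item 2 follows.

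By (F2) and (OAC), $X_u$ is equivalent to $K_\alpha p_u$ in $D$. So $m(u)$ is the least cost of an information set of $\alpha$ in $D$ on which $p_u$ holds. This does not depend on $m$, and the same applies to $k$. Finally, $\mathbf u\ne0$ by (F2). ∎

In particular, the truth of $N$, $N^+$, and $O$ in $D$ depends only on the moment. Call a moment $m\subseteq D$ *leading* if $\kappa(m)=\kappa(D)$.

**Lemma 4 (Exact transfer).** *Let $\mathrm{Call}(\varphi,v,\psi)$ be a conjunct of $\Theta$. For every leading $\varphi$-moment $m$ there is a leading $\psi$-moment $m'$ with $m'(x)=m(v)$.*

*Proof.* Choose an information set $I$ of $\alpha$ such that $X_v$ holds on $I\cap m$ and $s(I)=m(v)$. The set $I\cap m\cap\|Y_{\bar v}\|$ is nonempty by (IA). It satisfies $\varphi\wedge X_v\wedge Y_{\bar v}$ and has rank $\kappa(m)+s(I)+m(\bar v)$.

By the Call formula, $I$ contains an index $w'$ of at most this rank that satisfies $\psi\wedge X_x\wedge Y_{\bar x}$. Let $m'$ be its moment. By (C1), $I\cap m'$ is an action of cost $s(I)$ on which $X_x$ holds. Hence

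$$m'(x)\le m(v).\tag{3}$$

Moreover, $\kappa(\{w'\})\ge\kappa(m')+s(I)+m'(\bar x)$. Hence

$$\kappa(m')+m'(\bar x)\le\kappa(m)+m(\bar v).\tag{4}$$

Adding (3) and (4) and using (F2), we get $\kappa(m')+\mathbf k\le\kappa(m)+\mathbf k$. Since $m$ is leading, this is an equality. So $m'$ is leading, and both (3) and (4) are equalities. ∎

**Lemma 5.** *The orbit of $n_0$ is finite.*

*Proof.* First, every leading $N$-moment $m$ has $m(x)\in\mathbb N\mathbf u$. Indeed, if $m(x)\ne0$, then (F3) and Lemma 4 give a leading $N$-moment $m'$ with $m'(x)=m(x)-\mathbf u$. There are finitely many moments, so this descent stops, and it can stop only at 0.

Next, let $m$ be a leading $O$-moment with $m(x)=n\mathbf u$. By $\mathrm{Call}(O,y,N)$ and the first paragraph, $m(y)=j\mathbf u$ for some $j\in\mathbb N$. By (F4) there is $r<d$ with

$$n\mathbf u=(dj+r)\mathbf u,\qquad m(z)=(a_rj+b_r)\mathbf u.$$

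As $\mathbf u>0$, we have $n=dj+r$, and so $m(z)=g(n)\mathbf u$. Then $\mathrm{Call}(O,z,O)$ gives a leading $O$-moment $m'$ with $m'(x)=g(n)\mathbf u$.

Finally, let $I_0$ be $\alpha$'s information set at $w_0$. By the first conjunct of $\Phi$, some index of least rank in $I_0$ satisfies $O\wedge(x\doteq n_0u)$. Its moment is leading, because $\kappa(I_0\cap m)=\kappa(m)+s(I_0)$ for all $m\subseteq D$. By induction, for every $n$ in the orbit some moment has $m(x)=n\mathbf u$. Distinct $n$ require distinct moments. ∎

### 4.3 A finite orbit gives a game

**Lemma 6.** *If the orbit of $n_0$ is finite, then $\Phi$ is satisfiable in a two-stage game model in which $\omega$ is informed.*

*Proof.* Let $K$ be the largest element of the orbit. The second stage has the following moments:

- for each $n\le K$, a moment at which $\mathit{num}$ is true and $\mathit{orb}$ false, with $(x,y,z)=(n,\max(n-1,0),0)$;
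- for each $n$ in the orbit, a moment at which $\mathit{orb}$ is true and $\mathit{num}$ false, with $(x,y,z)=(n,\lfloor n/d\rfloor,g(n))$.

At all of them put $u=1$, $k=K$, and $\bar v=K-v$ for $v\in\{x,y,z\}$. Every term now has a value in $\mathbb N$ at each second-stage moment. Let $H$ bound these values.

At the root, $\beta$ chooses a second-stage moment. Everyone except $\alpha$ observes this choice. Then $\alpha$ and $\beta$ simultaneously choose numbers in $\{0,\dots,H\}$, and the game ends in a terminal moment known to all. Every agent knows her own choices, and there are no other nontrivial choices. At the second stage, $p_\tau$ is true iff $\alpha$ chooses the value of $\tau$, and $q_\tau$ is true iff $\beta$ does. Atoms are false elsewhere, and all histories have value 0.

In the $e$-th strategy profile, the choice at the root is uniform, and the number $i$ is chosen with probability proportional to $(1/e)^{i}$, for $e=1,2,\dots$. Conditional probabilities are bounded rational functions of $e$, so they converge. This defines a game model.

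All second-stage moments have equal rank. We may take the cost of choosing $i$ to be $i$, in units of the class of $(1/e)_e$. Thus (F1), (F2), and the equations in (F3) and (F4) hold throughout the second stage.

Consider a conjunct $\mathrm{Call}(\varphi,v,\psi)$ and the information set in which $\alpha$ chooses $i$. Suppose that $\varphi\wedge X_v\wedge Y_{\bar v}$ holds somewhere in it. At every such index, $v=i$ and $\beta$ chooses $K-i$. By construction there is a $\psi$-moment with $x=i$. Its index with choices $(i,K-i)$ has the same rank and satisfies $\psi\wedge X_x\wedge Y_{\bar x}$. So the Call formula holds.

Lastly, there is an $O$-moment with $x=n_0$. It meets each second-stage information set of $\alpha$ in a set of least rank. Hence $\Phi$ holds throughout the second stage. ∎

*Proof of Theorem 1.* By Lemmas 5 and 6, $\neg\Phi$ is valid over $\mathcal C$ iff the orbit is infinite. Hardness follows from Lemma 2.

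For the upper bound, fix a formula and a finite structure of moments, actions, information sets, and valuation. The remaining unknowns are finitely many reals: the values and the numbers $\mu(X\mid Y)$. Condition (C2) says that $\mu$ lies in the closure of a semialgebraic set. The truth conditions are Boolean combinations of polynomial inequalities. So Tarski's theorem [20] decides whether the structure extends to a consistent model of the formula, single-valued if required. Enumerating the finite structures shows that satisfiability is recursively enumerable. ∎

**Corollary 1.** *For $\mathcal C$ as in Theorem 1, no computable function of a satisfiable formula bounds the least number of distinct ranks, or of indices, needed in a model from $\mathcal C$.*

*Proof.* By the proof of Lemma 5, a model of $\Phi$ has an index of rank $\kappa(D)+n\mathbf u$ for every $n$ in the orbit. A computable bound would therefore bound the size of every finite orbit, and finiteness would be decidable. ∎

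## 5 Decidability and Logic Properties

We now drop the requirement that some agent be informed. Recall that models have three value functions unless stated otherwise.

**Theorem 2.** *For any finite set of agents, every formula satisfiable in a consistent model is satisfiable in one whose size is computably bounded in the formula. Hence validity in the full language over consistent models is decidable.*

The idea is to refine each agent's information until she is almost sure to take one particular action. This is how Aumann [1] absorbs randomization into private information. We combine it with the sets of types used for products with S5 [8]. Values are read off from marks of optimality, in the spirit of Murakami [15].

*Proof.* Let $\mathcal M$ be a consistent model of the formula. Let $\Sigma$ be the least set that contains the formula, is closed under subformulas, and contains $K_\alpha\neg\psi$ whenever it contains $B_\alpha^\psi\varphi$. This set is finite.

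**Step 1: Finite data.** The *type* of an index consists of the members of $\Sigma$ true there and three *marks* for each agent. The marks record whether her action is optimal, whether her information set is S-optimal, and whether it is B-optimal.

The *epistemic $\alpha$-part* of a type consists of its $K_\alpha$- and $B_\alpha$-formulas and $\alpha$'s last two marks. It is constant on her information sets. The *$\alpha$-part* adds the $[\alpha]$-formulas and her first mark. It is constant on her actions.

The *color* of an index is $(Q,t)$, where $t$ is its type and $Q$ is the set of types at its moment. Two colors are *$\alpha$-alike* if they have the same $Q$ and the same $\gamma$-part for all $\gamma\ne\alpha$. Indices in one $\alpha$-state have $\alpha$-alike colors.

For an information set $I$, let $\kappa_I(c)$ be the least rank of an index of color $c$ in $I$. The *pattern* of $I$ is its set of colors, preordered by $\kappa_I$. The *signature* of $I$ consists of its pattern, called *main*, and the set of patterns of the other information sets in its decision set, called *side* patterns.

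For a signature $\sigma$ of $\alpha$ and a side pattern $P$ of $\sigma$, define

$$F_\sigma(c)=\min_I\kappa_I(c),\qquad F_{\sigma,P}(c)=\min_{I,J}\big(\kappa_J(c)-s(J)+s(I)\big).$$

Here $I$ ranges over $\alpha$'s information sets of signature $\sigma$, and $J\ne I$ over those of pattern $P$ in the decision set of $I$. A pointwise minimum of finitely many functions inducing the same preorder induces that preorder. So $F_\sigma$ induces the main pattern and $F_{\sigma,P}$ induces $P$. We need two further facts.

**(a)** *For $I,J$ as above and $w\in I$, some index of $J$ at the moment of $w$ has a color $c$ that is $\alpha$-alike to that of $w$ and satisfies $F_{\sigma,P}(c)\le\kappa(\{w\})$.*

To see this, let $S$ be the $\alpha$-state of $w$ and take an index of least rank in $J\cap S$. By (1), its color satisfies $F_{\sigma,P}(c)\le\kappa(S)+s(I)\le\kappa(\{w\})$.

**(b)** *For each $c\in P$, some index with $\alpha$-signature $\sigma$ has a color $\alpha$-alike to $c$ and rank at most $F_{\sigma,P}(c)$.*

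To see this, take $I$, $J$, and an index of $J$ attaining the minimum, and let $S$ be its $\alpha$-state. By (1), $\kappa(I\cap S)\le F_{\sigma,P}(c)$. Take an index of least rank in $I\cap S$.

**Step 2: Moments and actions.** The *levels* are the values of all the functions $F_\sigma$ and $F_{\sigma,P}$, together with the largest rank of an index. A new moment is a tuple

$$\nu=\big(c,(\sigma_\alpha)_{\alpha\in Ags},\ell,i\big),$$

where $\ell$ is a level and $i$ is an integer between 0 and the number of colors. We require that $\nu$ have a *source*: an index of $\mathcal M$ with color $c$, signatures $\sigma_\alpha$, and rank at most $\ell$. Every index of $\mathcal M$ is a source. We write $c(\nu)$ and $\ell(\nu)$ for the corresponding components.

The moments with $\sigma_\alpha=\sigma$ will form a decision set $D_\sigma$ of $\alpha$. Her *plans* there are the following.

- The *main plan* is the function $\nu\mapsto c(\nu)$.
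- A *side plan* is a side pattern $P$ together with a function $f:D_\sigma\to P$ such that $f(\nu)$ is always $\alpha$-alike to $c(\nu)$, and

$$\min\{\ell(\nu):f(\nu)=c\}=F_{\sigma,P}(c)\quad\text{for every }c\in P.\tag{5}$$

The main plan satisfies (5) for the main pattern and $F_\sigma$.

*Claim. If $c(\nu)=(Q,t)$ and $t'\in Q$, then $\alpha$ has a plan whose value at $\nu$ has the $\alpha$-part of $t'$.*

Take a source $w$ of $\nu$ and an index of type $t'$ at the moment of $w$. If the two lie in the same information set of $\alpha$, they lie in the same action by (C1), and the main plan works.

Otherwise, the second index lies in an information set $J$ with a side pattern $P$. Choose $f(\nu)$ by (a). It has the required $\alpha$-part by (C1). For each $c\in P$, fact (b) gives a moment in $D_\sigma$ of level $F_{\sigma,P}(c)$ whose color is $\alpha$-alike to $c$. Assign $c$ to it. The component $i$ lets us keep these moments distinct from each other and from $\nu$. At every remaining moment, choose a value by applying (a) to a source. Then (5) holds, and the claim is proved.

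An index at $\nu$ is a profile of plans $(f_\alpha)_{\alpha\in Ags}$ together with a type $t'\in Q$ that has the $\alpha$-part of $f_\alpha(\nu)$ for every $\alpha$. By (IA) in $\mathcal M$, every profile admits such a type. By the claim, every type in $Q$ occurs at $\nu$.

Atoms are evaluated according to $t'$. An information set of $\alpha$ consists of all indices in a set $D_\sigma$ at which she follows a given plan. Her actions are its intersections with moments. Conditions (IA), (OAC), (Unif-H), and (C1) follow.

**Step 3: Probabilities and values.** Number the levels $0,\dots,R-1$ in increasing order. Define $\rho_n$ as follows.

1. The moment $\nu$ has weight $n^{-\ell(\nu)}$.
2. Each agent independently draws a plan, with relative weight 1 for her main plan and $n^{-R}$ for each side plan.
3. An admissible type is drawn, with relative weight 1 for the *intended* type and $n^{-R}$ for each other type.

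If everyone follows the main plan, the intended type is that of $c(\nu)$. If only $\alpha$ follows a side plan, it is that of $f_\alpha(\nu)$, which is admissible because this color is $\alpha$-alike to $c(\nu)$. In the remaining cases, fix any admissible type. Conditional probabilities are bounded rational functions of $n$, so they converge, and (C2) holds.

For each kind of ought, let the value of an index be the number of agents whose corresponding mark is on. The marks of the other agents are constant on an $\alpha$-state. Each moment has a marked action of $\alpha$, and each of her decision sets has an information set with each of the other two marks. Hence the optimal actions and the S-optimal information sets are exactly those so marked. By (2), the same holds for B-optimality.

**Step 4: Truth.** We show by induction that a member of $\Sigma$ holds at a new index iff it belongs to the type of that index. Atoms and Boolean connectives are immediate.

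A new moment carries the same types as the moment of its source. An action of $\alpha$ there carries exactly those of them with a given $\alpha$-part, by the claim. This settles $\Box$, $[\alpha]$, and, by Step 3, $\odot[\alpha]$.

The types in $D_\sigma$ are the members of the sets $Q$ occurring in the main pattern of $\sigma$. These are also the types in any old decision set that contains an information set of signature $\sigma$. By Step 3, this settles the other two oughts.

For knowledge and belief, take a plan $f$ of $\alpha$ and an old information set $J$ with its pattern. All types in the information set of $f$ have the epistemic $\alpha$-part of $J$, and every type in $J$ occurs there. This settles $K_\alpha$.

Call an index in this information set *regular* if the other agents follow their main plans and the type is the intended one. Measure ranks in units of the class of $(1/n)_n$, and subtract the cost of $f$. The regular index at $\nu$ then has color $f(\nu)$ and rank $\ell(\nu)<R$. Every other index has rank at least $R$.

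Consider $B_\alpha^\psi\varphi\in\Sigma$. If $\psi$ holds somewhere in $J$, then by (5) the least-rank $\psi$-indices have the same colors in the old and new information sets. Otherwise, $K_\alpha\neg\psi$ belongs to the epistemic $\alpha$-part, and the belief is vacuously true in both. This completes the induction.

**Step 5: Histories.** A terminal moment of $\mathcal M$ has one index. By (Unif-H), none of its signatures has a side pattern. It is therefore the source of a new moment $\nu_0$ with one index.

Make every new moment with several indices a root, with one terminal successor for each index. Let each successor be a copy of $\nu_0$, with the same valuation, weight, and information sets. Every other new moment is a history by itself. Each history takes the value of its first index.

The copies change no knowledge or belief. Their values are irrelevant, since every decision set containing them consists of one information set. Condition (NC) holds, so we have a consistent model of the formula.

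The numbers of types, colors, patterns, signatures, levels, and plans are computably bounded in $\Sigma$. Decidability follows by the application of Tarski's theorem in the proof of Theorem 1. ∎

The construction puts different moments into one decision set, so it does not keep an agent informed. By Corollary 1, no computably bounded construction can do so for three or more agents. Two other neighbors of the undecidable class are simpler.

**Proposition 2.** *Validity of ought-free formulas is decidable over (i) all models, consistent or not, in which the agents share a conditional probability and $\omega$ is informed, and over (ii) all consistent models in which every agent is informed.*

*Proof.* By Tarski's theorem it suffices to bound the size of models. We use the notation of Step 1.

For (i), identify indices of the same color. The new moments are the sets $Q$, and $\alpha$'s actions are given by $\alpha$-parts. Put $(Q,t)$ and $(Q',t')$ in one information set of $\alpha$ if $t,t'$ have the same epistemic $\alpha$-part and $Q,Q'$ have the same set of epistemic $\alpha$-parts. For $\omega$, require also that $Q=Q'$. The frame conditions hold, and the formulas $\Box\varphi$, $[\alpha]\varphi$, and $K_\alpha\varphi$ in $\Sigma$ are preserved as in Step 4.

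Define conditional probabilities through preimages. The preimage of a new information set is a union of old ones that agree on every $B_\alpha^\psi\varphi\in\Sigma$. If $\psi$ holds nowhere in the union, this belief is vacuously true. Otherwise, the probability of $\varphi$ given $\psi$ in the union is a convex combination of the old probabilities. These are either all 1 or all below 1, so beliefs are preserved. Add terminal copies as in Step 5, dividing the probability of the copied moment equally and letting $\omega$ distinguish the copies.

For (ii), only the moment of evaluation matters. Identify its indices of the same type, and merge each agent's actions, and information sets, that have the same part. Merging actions preserves independence, and beliefs are preserved as before. Add terminal moments known to all agents. ∎

## 6 Conclusion

Kreps–Wilson consistency removes the conflict between dominance and expected utility in single-valued models. With three value functions, the logic of finite consistent models remains decidable. With three agents, however, the further assumption that one of them knows the moment rules out every effective axiomatization.

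The lower bound comes from beliefs conditional on events of probability zero. If every index has positive probability, $B_\alpha^\psi\varphi$ reduces to $K_\alpha(\psi\to\varphi)$ and no numbers can be stored. Taking limits is not by itself a restriction, since every conditional probability on a finite set is a limit of positive ones [16]. It is the independence of choices along the limit that makes degrees of surprise additive.

Since $\Phi$ is ought-free, the lower bound does not depend on the choice rule, and it passes to every extension of the language. In particular, the conditional doxastic oughts proposed in [17] cannot be recursively axiomatized over the classes of Theorem 1, however they are defined. This says nothing about their axiomatization over unrestricted models.

We leave two questions open: whether Theorem 1 holds for two agents, and whether Theorem 2 holds when all three oughts share one value function.
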